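# Exponentially Long Plateaus in Sum of Outer Products Dictionary Learning (SOUP-DIL) – Lower Bounds That Survive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a dictionary learning method is usually quoted per iteration. The SOUP-DIL algorithm of Ravishankar, Nadakuditi, and Fessler has cheap iterations and a convergent objective. We show that the time it takes to approach its limit has no polynomial bound, even for noisy data. We consider the cyclic order with zero initial codes, a small threshold $\lambda$, and initial atoms within $\lambda/50$ of an orthonormal or sufficiently incoherent dictionary with $J$ atoms. For constant $\lambda$, we construct $O(J)$ sparse signals of about unit norm on which the objective exceeds $1.8$ times its limit for $2^{\Omega(J)}$ iterations. This holds under every perturbation of norm at most $\lambda/50$ per signal. For inverse polynomial $\lambda$, an exponential bound holds with high probability for independent samples from a suitably designed absolutely continuous distribution, and the factor $1.8$ becomes $\Omega(J)$. All these runs converge to a point that has no thresholding ties and is within 5% of the global minimum value. Updating all codes before any atom attains that accuracy in one iteration.

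## I. Introduction

Sparse representations in learned dictionaries are widely used in signal and image processing. The learning problem is non-convex, and it is commonly treated by descent methods that run until the iterates appear to settle. This work asks how long one such method may take to approach its own limit. We first recall what is known about this question and then describe our results.

### A. Dictionary Learning and Iteration Counts

Ravishankar, Nadakuditi, and Fessler [1], [2] proposed SOUP-DIL, an exact block coordinate descent method for $\ell_0$ penalized dictionary learning. They proved that its objective decreases to a limit. They also proved that if no accumulation point has a thresholding tie, then all accumulation points are critical and successive differences tend to zero [1, Theorems 1 and 3]. To discuss ties, they introduced a model in which the signals are independent samples from an absolutely continuous measure on a ball [1, Assumption 1]. Their experiments converge in few iterations, from which they infer that the saving per iteration over K-SVD [3] is also an overall saving.

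Other analyses give asymptotic or model-dependent guarantees. Bao et al. [4] proved convergence of the whole sequence for a proximal method. Recent computations of Kurdyka–Łojasiewicz exponents [5] give local rates for matrix factorization. Several alternating methods converge geometrically from a good initial dictionary when the sparse coefficients follow suitable random models [6]–[8].

The closest precedent for our question is the $k$-means method, which K-SVD generalizes. Vattani [9] showed that it can require exponentially many iterations. That behavior is fragile. In the smoothed model of Spielman and Teng [10], Arthur, Manthey, and Röglin [11] proved that Gaussian noise of inverse polynomial size makes the expected running time polynomial. Exponential plateaus are known for gradient descent on specially built functions [12], and superpolynomial smoothed lower bounds are known for policy iteration [13]. We know of no earlier superpolynomial iteration bound for dictionary learning that withstands noise of inverse polynomial size.

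### B. Contributions

We show that the analogue of the result in [11] fails for SOUP-DIL. The results concern the cyclic order of [1], exact arithmetic, zero initial codes, and a small threshold. The initial dictionary is near an orthonormal or sufficiently incoherent generating dictionary, and may equal it.

Our first lower bound tolerates arbitrary noise of constant norm in every signal. Our second holds within the sampling model of [1], with noise of inverse polynomial size. In both, the objective stays well above its limit for exponentially many iterations, by a factor that can be made proportional to the number of atoms when the threshold is inverse polynomial.

These runs satisfy the no-tie condition, converge eventually at a linear rate, and have nearly optimal limits. Thus none of these properties yields a polynomial iteration bound. The same data separate the interleaved updates of SOUP-DIL exponentially from the ordering that updates all codes first. The two orderings were reported to perform similarly in experiments [2].

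### C. Organization

Section II states the problem, the algorithm, and our setting. Section III constructs the training signals. Section IV gives the lower bounds, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. The $\ell_0$ Penalized Problem and SOUP-DIL

Let $Y\in\mathbb R^{n\times N}$ have columns $y_i$. The problem in [1] is to minimize

$$f(C,D)=\|Y-DC^T\|_F^2+\lambda^2\|C\|_0 \tag{1}$$

over $D\in\mathbb R^{n\times J}$ with unit columns $d_a$ and $C\in\mathbb R^{N\times J}$ with entries bounded in magnitude by $L$. We write $c_{ai}$ for the coefficient of atom $a$ in signal $i$.

Iteration $t$ of SOUP-DIL visits $a=1,\dots,J$ in order. For each $a$ it computes

$$z_{ai}^t=y_i-\sum_{l<a}c_{li}^td_l^t-\sum_{l>a}c_{li}^{t-1}d_l^{t-1},\qquad b_{ai}^t=\langle d_a^{t-1},z_{ai}^t\rangle, \tag{2}$$

and then performs the sparse coding and atom update steps

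$$c_{ai}^t=\operatorname{sign}(b_{ai}^t)\min\{|H_\lambda(b_{ai}^t)|,L\},\qquad d_a^t=\frac{h_a^t}{\|h_a^t\|},\quad h_a^t=\sum_i c_{ai}^tz_{ai}^t. \tag{3}$$

Here $H_\lambda(b)=b$ if $|b|\ge\lambda$, and $H_\lambda(b)=0$ otherwise. An atom whose coefficients all vanish is reset, but this never occurs below. We write $f^t=f(C^t,D^t)$ and $f^*=\lim_t f^t$. A limit point is *tie-free* if none of the quantities $b_{ai}$, evaluated at that point, has magnitude $\lambda$.

### B. Setting

The following assumption is in force throughout.

**Assumption 1.** The integers $m\ge1$ and $k\ge3$ satisfy $J=k+m$. The dictionary $\Phi=[\phi_1,\dots,\phi_J]\in\mathbb R^{n\times J}$ has unit columns with $|\phi_a^T\phi_l|\le\lambda^2$ for $a\ne l$. The algorithm uses $L\ge2$, $C^0=0$, and any unit atoms with $\|d_j^0-\phi_j\|\le\lambda/50$.

Any orthonormal basis is allowed as $\Phi$. Overcomplete choices exist whenever $J<\exp(n\lambda^4/4)$, by Hoeffding's inequality applied to random sign vectors. The value $L=\|Y\|_F$ suggested in [1] is allowed for all our data.

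## III. Construction and Properties

### A. Training Signals

We call the atoms $1,\dots,k$ the *chain*, and the atoms in $P=\{k+1,\dots,J\}$ the *pivots*. Put $v=\sum_{r\in P}\phi_r$. Partition the signals into nonempty groups $I_1,\dots,I_J$ of sizes $N_j$. For $i\in I_j$, the noiseless signal is

$$\bar y_i=\begin{cases}\phi_j-2\lambda\chi_i\phi_{j+1}+\lambda u_iv,& j\le k,\\ \phi_j,& j\in P,\end{cases} \tag{4}$$

where $u_i\in\mathbb R$, $\chi_i\in\{0,1\}$, and $\chi_i=0$ on $I_k$. A signal with $\chi_i=1$ is a *link*. Let $\mu_j$ be the mean of $u_i$ over $I_j$.

**Definition 1.** The signals (4) are *$M$-admissible*, where $M\ge\max\{m,3\}$, if the following hold.

- **(A1)** All $|u_i|\le M$. Also, $N_j\le M$ for $j<k$, and $N_j\ge N/M$ for $j\in P$.
- **(A2)** For $j<k$, the group $I_j$ has at least one and at most $N_j/3$ links. On $I_1$, $u_i=\chi_i/2$.
- **(A3)** For $2\le j\le k$, there is a nonempty set of *targets* $T_j\subseteq I_j$ on which $u_i$ has a common value $\nu_j\le\mu_j$. Every other signal in $I_j$ has $u_i\notin(\nu_j-2,\mu_j+2)$. For $j<k$, $T_j$ consists of one link. At most $M$ indices $j$ have $\nu_j<\mu_j$.
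- **(A4)** $\nu_k=0$, $\mu_k\ge2$, and $|T_k|\ge\left(1-\frac1{50m}\right)N$.

### B. Mechanism

This subsection is informal. To first order in $\lambda$, the coordinate $\phi_r^Td_j$ moves toward those values $\lambda u_i$, $i\in I_j$, that lie within $\lambda$ of it. This is a damped form of the flat-kernel mean shift [14]. A more distant signal exerts no pull, because its coefficient on the pivot $r$ absorbs the discrepancy.

SOUP-DIL first updates $d_k$ before any pivot has been coded, so $d_k$ moves to the mean of its group. That mean is too far from the targets for them to pull it back. Each target then pays for $m$ unnecessary coefficients, and by (A4) these targets are almost all of the data.

A weak restoring force remains. The links in $I_1$ have a residual along $v$, which pushes $d_2$. The target in $I_2$ resists this push and passes a fraction of about $2\lambda$ of it to $d_3$, and so on. The force reaching $d_k$ has the right sign but is exponentially small.

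This attenuation is the familiar ill-conditioning of a bidiagonal matrix. Dense noise ordinarily removes ill-conditioning, whereas noise that preserves zeros need not; see [15] for both perturbation models. Here the noise in $Y$ is dense, but the relevant matrix consists of entries of $C$, whose zeros are kept exact by thresholding.

## IV. Convergence Analysis

### A. Definitions and Notations

**Definition 2.** A run of SOUP-DIL *stalls* if it has both of the following properties.

1. The objective satisfies
$$f^t\ge0.98\,(m+1)N\lambda^2\quad\text{for all }1\le t\le(3\lambda)^{2-k}. \tag{5}$$
2. The support of $C^t$ is constant for $t\ge N\lambda^{-k}$. The iterates converge, eventually at a linear rate, to a tie-free point, and
$$N\lambda^2\le\min f\le f^*\le1.05\,N\lambda^2. \tag{6}$$

In a run that stalls, $f^t\ge0.93(m+1)f^*$ throughout the range in (5). Its limit is a critical point by [1, Theorem 3].

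### B. Main Results

Both lower bounds follow from one deterministic statement.

**Proposition 1.** There is an absolute constant $\kappa_0$ with the following property. Let Assumption 1 hold, let the signals $\bar y_i$ be $M$-admissible, and let $0<\lambda\le M^{-\kappa_0}$. Then SOUP-DIL stalls for every $Y$ with $\max_i\|y_i-\bar y_i\|\le\lambda/50$.

*Proof:* See Appendix A. ∎

Set $\kappa=9\kappa_0$. We first consider perturbations of a fixed data set.

**Theorem 1.** Let Assumption 1 hold with $0<\lambda\le(2m)^{-\kappa}$. There are $N\le254m^2J$ signals $\bar y_i$, each $(m+2)$-sparse in $\Phi$ and of norm between $1/2$ and $2$, such that SOUP-DIL stalls for every allowed $D^0$ and every $Y$ with $\max_i\|y_i-\bar y_i\|\le\lambda/50$. Moreover, for $2\le t\le(3\lambda)^{2-k}$,

$$\max_j\|d_j^t-d_j^{t-1}\|+\frac1N\sum_{a,i}|c_{ai}^t-c_{ai}^{t-1}|\le e^{-t/(1000m^2)}+(3\lambda)^{k-2}. \tag{7}$$

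*Proof:* See Appendix B. ∎

For fixed $m$, the threshold and the noise radius can be constants independent of $n$ and $J$, and the plateau lasts $2^{\Omega(J)}$ iterations. By (7), successive differences decay geometrically on the plateau until they are exponentially small. A stopping rule that compares them with an inverse polynomial tolerance therefore stops, for large $J$, at an objective of at least $0.93(m+1)f^*$.

**Corollary 1.** In Theorem 1, take $m=1$, $J=n$, $\Phi$ orthonormal, and $\lambda=2^{-\kappa}$. Add independent Gaussian noise of standard deviation $\lambda/(100\sqrt n)$ to every entry of every $\bar y_i$. With probability at least $1-254ne^{-n/2}$, we have $f^t\ge1.8f^*$ for all $1\le t\le(3\lambda)^{3-n}$.

*Proof:* A standard Gaussian vector in $\mathbb R^n$ has norm above $2\sqrt n$ with probability at most $e^{-n/2}$. Apply a union bound and Theorem 1. ∎

The next result uses the sampling model of [1].

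**Theorem 2.** Let Assumption 1 hold with $N\ge J^3$ and $0<\lambda\le N^{-\kappa}$. There is a distribution of $(m+2)$-sparse vectors $x$, depending on $m,J,N,\lambda$, with the following property. Let $y=\Phi x+\zeta$, where $\zeta$ is independent of $x$ and uniform on the ball of radius $\lambda/50$. Then $y$ has an absolutely continuous law on the ball of radius $2$. Given $N$ independent copies of $y$, with probability at least $1-10^7J^3/N$, SOUP-DIL stalls for every allowed $D^0$.

*Proof:* See Appendix C. ∎

For example, take $n=J$, $m=\lfloor J/2\rfloor$, $N=J^4$, and $\lambda=N^{-\kappa}$. With probability tending to one, the objective exceeds $0.46J$ times its limit for $J^{\Omega(J)}$ iterations.

On these data, the delay is caused by interleaving the code and atom updates.

**Proposition 2.** Under the hypotheses of Proposition 1, update the codes of atoms $1,\dots,J$ once each, in order, before changing any atom. The resulting objective is at most $1.05N\lambda^2$, and it remains so under any further exact block updates.

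*Proof:* See Appendix D. ∎

## V. Conclusions

We showed that the convergence of the SOUP-DIL objective cannot be strengthened to a polynomial iteration bound by perturbing the data, by sampling from an absolutely continuous measure, or by excluding ties. The examples are designed and use a small threshold, so they do not contradict the fast convergence observed on image patches. The proofs do not cover random update orders. Proposition 2 concerns these data only, and we do not know whether updating all codes first gives a polynomial smoothed bound in general.

## Appendix A: Proof of Proposition 1

Throughout, $O(x)$ denotes a scalar or vector of norm at most $M^cx$, where $c$ is an absolute constant. Finitely many such constants occur, and $\kappa_0$ is chosen after all of them. In particular, each term $O(\sqrt\lambda)$ is smaller than any fixed power of $1/M$ that we need.

Put $\rho=\lambda/50$ and $\zeta_i=y_i-\bar y_i$. Let $\operatorname{av}_j$ denote the average over $i\in I_j$, and set

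$$y_{ai}=\phi_a^Ty_i,\qquad p_{aj}^t=\phi_a^Td_j^t,\qquad \Pi_j=\mathrm{Id}-\phi_j\phi_j^T.$$

Let $S_j=\{j+1\}\cup P$ for $j\le k$, and $S_j=\emptyset$ for $j\in P$. Every element of $S_j$ exceeds $j$. Signal $i$ *uses* atom $a$ if $c_{ai}\ne0$. With $\Delta x^t=x^t-x^{t-1}$, define

$$s_i^t=\max_a\|\Delta d_a^t\|+\sum_a|\Delta c_{ai}^t|,\qquad s^t=\max_j\operatorname{av}_j s_i^t,\qquad \sigma^t=s^t+s^{t-1}.$$

### A. Expansions of the Updates

A variable computed in an iteration $t\ge1$ is *regular* if it obeys the applicable condition below, where $i\in I_j$:

$$\begin{gathered}\|d_j^t-\phi_j\|\le8M^2\lambda,\qquad |c_{ji}^t-1|\le\lambda,\\ |c_{ai}^t|\le3M\lambda\ \ (a\in S_j),\qquad c_{ai}^t=0\ \ (a\notin\{j\}\cup S_j).\end{gathered} \tag{8}$$

The bound $L$ is inactive at regular coefficients.

**Lemma 1.** Let $i\in I_j$. Provided all previously computed variables are regular,

$$b_{ji}^t=y_{ji}+\mathrm{rem}, \tag{9}$$

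$$b_{ai}^t=y_{ai}-p_{aj}^t+\mathrm{rem}\qquad(a>j), \tag{10}$$

$$d_j^t=\phi_j+\Pi_j\operatorname{av}_j(y_i)-\sum_{a\in S_j}\operatorname{av}_j(c_{ai}^{t-1})\,\phi_a+\mathrm{rem}. \tag{11}$$

Each remainder is $O(\lambda^2)$. For $t\ge3$, its change from iteration $t-1$ to $t$ is $O(\lambda(s_i^t+s_i^{t-1}))$ in (9) and (10), and $O(\lambda\sigma^t)$ in (11). In addition, $|b_{ai}^t|\le2\rho+O(\lambda^2)$ for $a\notin\{j\}\cup S_j$.

*Proof:* Call a quantity *small* if it is $O(\lambda)$ and, for $t\ge3$, its change is $O(s_i^t+s_i^{t-1})$. A product of two small quantities has the properties required of a remainder. We omit superscripts that are determined by (2). The following quantities are small:

- $y_i-\phi_j$, $d_a-\phi_a$, $c_{ji}^t-1$, and $c_{ai}$ for $a\in S_j$;
- $p_{al}$ and $d_a^Td_l$ for $a\ne l$;
- $z_{ji}-\phi_j$, and $z_{ai}$ for $a>j$.

Equations (9) and (10) follow from the identities

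$$b_{ji}=y_{ji}-\tfrac12\|d_j-\phi_j\|^2+(d_j-\phi_j)^T(y_i-\phi_j)-\sum_{a\in S_j}c_{ai}\,d_j^Td_a,$$

$$b_{ai}=y_{ai}-p_{aj}-(c_{ji}-1)p_{aj}-\sum_{l\in S_j\setminus\{a\}}c_{li}p_{al}+(d_a-\phi_a)^Tz_{ai}.$$

For (11), a signal in $I_j$ contributes to $h_j^t$ the vector

$$c_{ji}^tz_{ji}^t=y_i+(c_{ji}^t-1)\phi_j-\sum_{a\in S_j}c_{ai}^{t-1}\phi_a+\mathrm{rem}.$$

Every other contribution is a product of two small quantities. By (A1), those contributions come from groups of total size at most $MN_j$, so their sum divided by $N_j$ is a remainder. Finally,

$$\frac{\phi_j+x}{\|\phi_j+x\|}=\phi_j+\Pi_jx+\omega(x),$$

where $\omega(x)=O(\|x\|^2)$ and its derivative is $O(\|x\|)$ for $\|x\|\le1/2$. Applying this to $h_j^t/N_j$ gives (11).

Taking the inner product of (11) with $\phi_a$ yields

$$p_{aj}^t=\operatorname{av}_j(y_{ai}-c_{ai}^{t-1})+O(\lambda^2)\qquad(a\ne j). \tag{12}$$

For $a\notin\{j\}\cup S_j$, both $|y_{ai}|$ and $|p_{aj}^t|$ are therefore at most $\rho+O(\lambda^2)$. This proves the last claim when $a>j$. When $a<j$ and $t\ge2$, the calculation for (10) applies with $p_{aj}^{t-1}$. When $a<j$ and $t=1$, we have $b_{ai}^1=y_{ai}+(d_a^0-\phi_a)^Ty_i$, which obeys the same bound. ∎

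For $a\in S_j$, let $\pi_{aj}^t$ be the fraction of $I_j$ that does not use $a$. Let $\eta_{aj}^t$ be the mean of $y_{ai}$ over those signals, or zero if there are none. Equations (10) and (12) give

$$p_{aj}^1=\operatorname{av}_j(y_{ai})+O(\lambda^2),\qquad p_{aj}^{t+1}=(1-\pi_{aj}^t)p_{aj}^t+\pi_{aj}^t\eta_{aj}^t+O(\lambda^2). \tag{13}$$

### B. Supports

A *pair* means $(r,j)$ with $r\in P$ and $2\le j\le k$. Put $\tau_{rj}^t=p_{rj}^t-\lambda\nu_j$. The pair is *open* at $t$ if $\tau_{rj}^t>\lambda/2$, and *closed* otherwise. Let $t^*$ be the first $t\ge1$ at which some pair has $p_{rj}^t>\lambda(\mu_j+1/2)$, with $t^*=\infty$ if there is none.

**Lemma 2.** We have $t^*\ge3$. For $1\le t\le t^*$, all variables are regular and the following hold.

(a) For $j<k$, a signal in $I_j$ uses atom $j+1$ exactly when it is a link. For links, $-c_{j+1,i}^t\in[1.25\lambda,2.1\lambda]$.

(b) No signal in $I_1$ uses a pivot. Its links have $b_{ri}^t\ge\lambda/4$ for all $r\in P$.

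(c) For every pair $(r,j)$, all signals in $I_j\setminus T_j$ use $r$. If the pair is closed, no target uses $r$. If it is open, each target that does not use $r$ has $b_{ri}^t\le-0.45\lambda$.

(d) Closed pairs stay closed, and at most $mM$ pairs are open at $t=1$.

(e) No $|b_{ai}^t|$ lies in $(0.75\lambda,1.25\lambda)$, except possibly when $i\in T_j$ and $(a,j)$ is an open pair.

*Proof:* We use induction in the order in which the variables are computed. Each $y_{ai}$ is within $\rho+O(\lambda^2)$ of the coefficient of $\phi_a$ in (4).

For (a), we maintain $p_{j+1,j}^t\in[-2\lambda/3-\lambda/40,\lambda/40]$. This holds at $t=1$ by (A2). Whenever it holds, (10) puts $b_{j+1,i}^t/\lambda$ in $[-2.05,-1.28]$ for links and in $[-0.05,0.72]$ for other signals. Then (13) has $\pi\ge2/3$ and $|\eta|\le\rho+O(\lambda^2)$, so the interval is preserved.

For (b), equation (12) keeps $p_{r1}^t$ within $\lambda/40$ of $\lambda\mu_1$, where $0<\mu_1\le1/6$. Thus $b_{ri}^t/\lambda$ lies in $[0.28,0.55]$ for links and in $[-0.22,0.05]$ otherwise.

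For (c) and (d), we maintain

$$\tau_{rj}^t\ge-\lambda/40,\qquad p_{rj}^t\le\lambda(\mu_j+0.51).$$

These bounds, (A3), and (10) give $|b_{ri}^t|\ge1.4\lambda$ for non-targets. For targets, $|b_{ri}^t+\tau_{rj}^t|\le\rho+O(\lambda^2)$. This proves (c).

Initially, $|p_{rj}^1-\lambda\mu_j|\le\lambda/40$. Hence the two bounds hold at $t=1$, and pairs with $\nu_j=\mu_j$ start closed. For $t<t^*$, (13) becomes

$$\tau_{rj}^{t+1}=(1-\pi_{rj}^t)\tau_{rj}^t+\pi_{rj}^t\eta'+O(\lambda^2),\qquad|\eta'|\le\rho.$$

For a closed pair, $\pi_{rj}^t\ge1/M$, so the interval $[-\lambda/40,\lambda/2]$ is preserved. For an open pair, $-\lambda/40\le\tau_{rj}^{t+1}\le\tau_{rj}^t+O(\lambda^2)$. By the definition of $t^*$, both bounds hold at $t+1$. This also proves (d) and $t^*\ge3$.

These ranges and Lemma 1 give (e) and the coefficient conditions in (8). Finally, (11) gives

$$\|d_j^t-\phi_j\|\le\big(2.03+mM+3M(m+1)\big)\lambda\le8M^2\lambda,$$

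which completes the induction. ∎

### C. Transmission Along the Chain

The error in (13) is much larger than the force we need to detect. We now derive a formula whose error is proportional to the movement of the iterates.

Let $g_{ri}^t=b_{ri}^t-c_{ri}^t$. This is exactly zero when $i$ uses $r$. For each pair, define

$$G_{rj}^t=-\sum_{i\in I_{j-1}}c_{ji}^tg_{ri}^t,\qquad Q_{rj}^t=-\sum_{i\in T_j}c_{ji}^tg_{ri}^t.$$

By Lemma 2, $\lambda^2/4\le G_{r2}^t=O(\lambda^2)$, so $G_{r2}^t\le\lambda/2$. For $2\le j<k$, write $T_j=\{\ell\}$ and $\theta_j^t=-c_{j+1,\ell}^t/c_{j\ell}^t$. Since $g_{ri}^t=0$ on $I_j\setminus T_j$,

$$G_{r,j+1}^t=-\theta_j^tQ_{rj}^t,\qquad\lambda\le\theta_j^t\le3\lambda. \tag{14}$$

Define nonnegative numbers by

$$F_{r2}^t=G_{r2}^t,\qquad F_{r,j+1}^t=\begin{cases}\theta_j^tF_{rj}^t,&(r,j)\text{ closed at }t,\\0,&(r,j)\text{ open at }t.\end{cases} \tag{15}$$

For an open pair, put $\beta_{rj}^t=(F_{rj}^t+Q_{rj}^t)/N_j$, and let $B^t$ be the sum of these numbers over all open pairs. Lemma 2 gives

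$$\beta_{rj}^t\ge0.4\lambda\pi_{rj}^t\ge0,\qquad B^t=O(\lambda). \tag{16}$$

**Lemma 3.** If $2\le t<t^*$ and $(r,j)$ is open at $t$, then

$$\Delta\tau_{rj}^{t+1}=-\beta_{rj}^t+O\big(\lambda(\sigma^{t+1}+B^t)\big). \tag{17}$$

*Proof:* We first show that every pair, open or closed, satisfies

$$\Delta\tau_{rj}^{t+1}=-\frac{G_{rj}^t+Q_{rj}^t}{N_j}+O(\lambda\sigma^{t+1}). \tag{18}$$

Let $w_i=z_{ji}^{t+1}-c_{ji}^{t+1}d_j^t$. By (3), $c_{ji}^{t+1}w_i$ is orthogonal to $d_j^t$. Hence

$$q=\frac1{N_j}\sum_{i\in I_{j-1}\cup I_j}c_{ji}^{t+1}w_i$$

is the component of $h_j^{t+1}/N_j$ orthogonal to $d_j^t$. We have $\|h_j^{t+1}\|/N_j=1+O(\lambda)$ and $\langle d_j^t,\Delta d_j^{t+1}\rangle=-\frac12\|\Delta d_j^{t+1}\|^2$. Thus $q=\Delta d_j^{t+1}+O(\lambda s^{t+1})$, and

$$\Delta\tau_{rj}^{t+1}=\langle d_r^{t-1},q\rangle+O(\lambda s^{t+1}).$$

Put $\hat w_i=z_{ri}^t-c_{ri}^td_r^{t-1}$, so that $g_{ri}^t=\langle d_r^{t-1},\hat w_i\rangle$. For $i\in I_j$,

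$$\hat w_i-w_i=\Delta c_{ji}^{t+1}d_j^t+\sum_{l\ge r}c_{li}^t\Delta d_l^t+\sum_{l>r}\Delta c_{li}^td_l^{t-1}.$$

In the inner product with $d_r^{t-1}$, each term has a factor $O(\lambda)$, which is either a pivot coefficient or an inner product of distinct atoms. For $i\in I_{j-1}$, we instead use $c_{ji}^{t+1}=O(\lambda)$ and $\hat w_i-w_i=O(s_i^t+s_i^{t+1})$. Since $|g_{ri}^t|\le\lambda$, both cases give

$$c_{ji}^{t+1}\langle d_r^{t-1},w_i\rangle=c_{ji}^tg_{ri}^t+O\big(\lambda(s_i^t+s_i^{t+1})\big).$$

Summing over $i$, with $N_{j-1}\le M$, proves (18).

Now fix $r$ and put $\varepsilon_j=G_{rj}^t-F_{rj}^t$, so that $\varepsilon_2=0$. Let $2\le j<k$. If $(r,j)$ is closed, then (18) and $N_j\le M$ give $Q_{rj}^t=-G_{rj}^t+O(\sigma^{t+1})$. By (14),

$$\varepsilon_{j+1}=\theta_j^t\varepsilon_j+O(\lambda\sigma^{t+1}).$$

If $(r,j)$ is open, then $0\le Q_{rj}^t\le MB^t$, so $\varepsilon_{j+1}=O(\lambda B^t)$. Since $\theta_j^t\le1/2$, a geometric sum gives $\varepsilon_j=O(\lambda(\sigma^{t+1}+B^t))$, uniformly in $j$. Substitution in (18) proves (17). ∎

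### D. Total Movement

For $t\ge2$, define

$$\xi_{aj}^t=\operatorname{av}_j|\Delta c_{ai}^t|,\qquad\xi^t=\max_{j,\,a\in S_j}\xi_{aj}^t,\qquad V^t=\xi^t+\sqrt\lambda\,s^t.$$

Regularity gives $V^t=O(\lambda)$.

**Lemma 4.** We have $t^*=\infty$ and $\sum_{t\ge2}(V^t+B^t)=O(\lambda)$. At every $t\ge3$ at which no pair changes from open to closed,

$$V^t\le\Big(1-\frac1{2M}\Big)V^{t-1}+O(B^t+B^{t-1}). \tag{19}$$

If $t\ge3$ and $(r,j)$ is open at $t-1$, then

$$\tau_{rj}^t=\tau_{rj}^2-\sum_{t'=2}^{t-1}\beta_{rj}^{t'}+O(\lambda^{3/2}). \tag{20}$$

*Proof:* Let $3\le t\le t^*$. Differencing (9) and (11) gives, for $a\in S_j$,

$$|\Delta p_{aj}^t|\le\xi^{t-1}+O(\lambda\sigma^t),\qquad s^t=O(\xi^t+\xi^{t-1}+\lambda\sigma^t). \tag{21}$$

Suppose no pair closes at $t$. If $(a,j)$ is not an open pair, Lemma 2 shows that the same signals of $I_j$ use $a$ at times $t-1$ and $t$. They form a fraction at most $1-1/M$ of the group. Differencing (10) gives

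$$\xi_{aj}^t\le(1-1/M)\xi^{t-1}+O(\lambda\sigma^t).$$

If $(a,j)$ is an open pair, the signals that use $a$ at both times contribute at most $|\Delta\tau_{aj}^t|+O(\lambda\sigma^t)$ to $\xi_{aj}^t$. The others contribute $O(\lambda(\pi_{aj}^t+\pi_{aj}^{t-1}))$. By (16) and (17),

$$\xi_{aj}^t=O(B^t+B^{t-1}+\lambda\sigma^t).$$

Combining these bounds with (21) and $\lambda\sigma^t\le\sqrt\lambda(V^t+V^{t-1})$, we obtain

$$V^t\le(1-1/M)V^{t-1}+O\big(\sqrt\lambda(V^t+V^{t-1})+B^t+B^{t-1}\big).$$

This implies (19).

For finite $K$ with $3\le K\le t^*$, put $\mathcal V=\sum_{t=2}^KV^t$ and $\mathcal B=\sum_{t=2}^KB^t$. Pairs close at no more than $mM$ times, and $V^t=O(\lambda)$ at each of them. Summing (19) over the other times gives

$$\mathcal V=O(\lambda+\mathcal B).$$

Next sum (17) over the times in $[2,K-1]$ at which a given pair is open. These times form an initial interval, so the left side telescopes to $O(\lambda)$. Adding over the at most $mM$ such pairs, and using $B^K=O(\lambda)$, gives

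$$\mathcal B=O(\lambda+\sqrt\lambda\,\mathcal V+\lambda\mathcal B).$$

The last two estimates imply $\mathcal V+\mathcal B=O(\lambda)$, uniformly in $K$. The accumulated error in (17) is therefore $O(\lambda^{3/2})$, which proves (20) up to $t^*$.

Suppose $t^*$ is finite. A pair open at $t^*-1$ has

$$p_{rj}^{t^*}\le p_{rj}^1+O(\lambda^{3/2})\le\lambda(\mu_j+0.03).$$

A pair closed at $t^*-1$ has $p_{rj}^{t^*}\le\lambda(\nu_j+1/2)\le\lambda(\mu_j+1/2)$. This contradicts the definition of $t^*$. ∎

### E. Length of the Plateau and Convergence

Suppose some pair is open at $t\ge2$. For its pivot $r$, choose the smallest $j$ with $(r,j)$ open. Equations (14) and (15) give $F_{rj}^t\ge\lambda^k/4$, and hence $B^t\ge\lambda^k/(4N)$. Since $\sum_tB^t=O(\lambda)$, all pairs are closed for $t\ge N\lambda^{-k}$.

From then on the supports are fixed, and (19) shows that $V^t$ decays geometrically. The iterates therefore converge at a linear rate. Their limit is tie-free by Lemma 2(e).

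Let $t_0$ be the first iteration at which some signal in $T_k$ does not use some pivot $r$. By (10), $\tau_{rk}^{t_0}\le1.03\lambda$. By (A4) and (13), $\tau_{rk}^1$ and $\tau_{rk}^2$ are at least $1.97\lambda$, so $t_0\ge3$.

For $t<t_0$, every pair $(r',k)$ is open and has $Q_{r'k}^t=0$. Consequently,

$$\beta_{r'k}^t\le F_{r'k}^t\le\tfrac12\lambda(3\lambda)^{k-2}. \tag{22}$$

Equation (20) now gives $0.9\lambda\le\frac12t_0\lambda(3\lambda)^{k-2}$, so $t_0>(3\lambda)^{2-k}$. Before $t_0$, each of the at least $0.98N$ signals in $T_k$ has $m+1$ nonzero coefficients. This proves (5).

### F. Value of the Limit

Every signal costs at least $\lambda^2$ at every feasible point: it either uses an atom or leaves the residual $y_i$, whose norm is $1+O(\lambda)$. Thus $\min f\ge N\lambda^2$.

Now evaluate all variables at the limit. For $i\in I_j$, let $x_i$ be the projection of $\Pi_jy_i-(d_j-\phi_j)$ onto the orthogonal complement of $\operatorname{span}\{\phi_a:a\in S_j\}$. By (4) and (11), $\|x_i\|\le2\rho+O(\lambda^2)$. By (9), the residual of signal $i$ is

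$$x_i+\sum_{a\in S_j}(y_{ai}-p_{aj}-c_{ai})\phi_a+O(\lambda^2).$$

Using (10) and the thresholding rule, its contribution to $f$ is

$$\lambda^2+\|x_i\|^2+\sum_{a\in S_j}\min\{\lambda^2,(y_{ai}-p_{aj})^2\}+O(\lambda^3). \tag{23}$$

This is at most $(m+2.01)\lambda^2$.

For $i\in T_k$, let $\bar\zeta$ be the mean noise over $T_k$. At the limit, (13) gives

$$y_{ri}-p_{rk}=\phi_r^T(\zeta_i-\bar\zeta)+O(\lambda^2)\qquad(r\in P).$$

The sum in (23) is then at most $4\rho^2+O(\lambda^3)$. Such a signal therefore costs at most $\lambda^2+8\rho^2+O(\lambda^3)\le1.004\lambda^2$. By (A4),

$$f^*\le\Big(1.004+\frac{m+1.01}{50m}\Big)N\lambda^2\le1.05N\lambda^2.$$

This proves (6) and the proposition. ∎

## Appendix B: Proof of Theorem 1

Choose the groups as follows.

- For $j<k$, the group $I_j$ has three signals, with $\chi=(1,0,0)$. Take $u=(1/2,0,0)$ for $j=1$. For $1<j<k$, take $u=(0,2,-2)$ and let the link be the target.
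- The group $I_k$ has $250m^2k$ signals. Of these, $k$ have $u_i=500m^2$. The rest have $u_i=0$ and are the targets.
- Each pivot group has $k$ signals.

Then $250m^2k\le N\le254m^2k$ and $\mu_k=2$. At most $5mk\le N/(50m)$ signals lie outside $T_k$. The signals are thus $M$-admissible with $M=500m^2\le(2m)^9$, and Proposition 1 applies. Their norms are $1+O(\lambda)$.

Since $\nu_j=\mu_j$ for $1<j<k$, only the pairs $(r,k)$ are ever open. None of them closes before $t_0$. Equations (19) and (22) give, for $2\le t<t_0$,

$$V^t=O(\lambda)\big(e^{-t/(2M)}+(3\lambda)^{k-2}\big).$$

The left side of (7) is at most $s^t\le V^t/\sqrt\lambda$, which proves (7). ∎

## Appendix C: Proof of Theorem 2

Set $\alpha=1/(100mJ)$ and $R=N^3$. Draw a noiseless signal (4) as follows.

- For each $j\ne k$, it belongs to $I_j$ with probability $\alpha$.
- With probability $\alpha$, it belongs to $I_k$ and has $u=3/\alpha$.
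- With the remaining probability $1-J\alpha$, it belongs to $I_k$ and has $u=0$.

Within $I_j$, $j<k$, it is a link with probability $1/4$. On $I_1$, set $u=\chi/2$. For $1<j<k$, take $u$ uniform on $[-R,R]$ for a link, and uniform on $\{-2R,2R\}$ otherwise. Adding $\zeta$ makes the law absolutely continuous, and $\|y\|\le2$ by the bound on $\lambda$.

Consider the following sums over the $N$ samples:

- the number of samples of each of the $J$ types having probability $\alpha$;
- the number of links in each $I_j$, $j<k$;
- for $1<j<k$, the number of links in $I_j$ with $u_i<-R/2$, and the sum $\sum_{i\in I_j}u_i/(2R)$.

Their means are $N\alpha$, $N\alpha/4$, $N\alpha/16$, and $0$, respectively. There are at most $4J$ sums, each with variance at most $N\alpha$. By Chebyshev's inequality, all are within $N\alpha/100$ of their means, except with probability at most $4\cdot10^6J^3/N$.

On this event, all groups are nonempty and (A2) holds. Let $T_k$ consist of the signals in $I_k$ with $u_i=0$. At most $1.01N/(100m)$ signals lie outside $T_k$, and $2\le\mu_k\le4$. This gives (A4) and the separation in (A3) for $j=k$. For $1<j<k$, we have $|\mu_j|<R/2$, and some link has $u_i<\mu_j$.

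It remains to separate the links. Condition on the groups and link indicators. Two links in the same group $I_j$, $1<j<k$, satisfy $|u_i-u_{i'}|<2$ with probability at most $2/R$. If $N_j\ge2$ and the other values are fixed, the condition $|u_i-\mu_j|<2$ confines a link's value $u_i$ to an interval of length at most $8$. It therefore has probability at most $4/R$. A union bound excludes all these events, except with probability at most $(N^2+4N)/R\le2/N$.

For $1<j<k$, choose as target the link with the largest $u_i\le\mu_j$. All other links lie outside $(\nu_j-2,\mu_j+2)$, and so do the values $\pm2R$. The sample is thus $M$-admissible with $M=2N^3\le N^4$. Here $3/\alpha\le M$ because $N\ge J^3$ and $J\ge4$. The total failure probability is at most $10^7J^3/N$, and Proposition 1 completes the proof. ∎

## Appendix D: Proof of Proposition 2

Keep the dictionary equal to $D^0$, so that $|p_{aj}|\le\rho+\lambda^2$ for $a\ne j$. The identities proving (9) and (10) still apply. By induction over the coding steps, the coefficients are regular, and a signal in $I_j$ uses no atom outside $\{j\}\cup S_j$. Its cost after the pass is therefore (23), with $d_j=d_j^0$.

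Since $\|d_j^0-\phi_j\|\le\rho$, we again have $\|x_i\|\le2\rho+O(\lambda^2)$. For $i\in T_k$,

$$y_{ri}-p_{rk}=\phi_r^T\big(\zeta_i-(d_k^0-\phi_k)\big),$$

so the sum in (23) is at most $4\rho^2+O(\lambda^3)$. The count in Appendix A-F gives $f\le1.05N\lambda^2$. Exact block updates cannot increase $f$. ∎
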